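# Nonlinear bandits with a noisy oracle. A short proof of the one-point and two-point bounds. Convex and strongly convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short self-contained proof of the regret bounds of Gasnikov, Krymova, Lagunovskaya, Usmanova and Fedorenko for gradient-free mirror descent with noisy function values. Symmetries of the sphere replace the smoothed problem, Stokes' formula and concentration of measure. All eight bounds follow from one argument, at the original noise levels. Adaptive adversaries are included. Against them we double the step in the strongly convex case, and we show that the original step can fail.

**Keywords:** mirror descent, zeroth-order methods, inexact oracle, online convex optimization, bandit feedback, adaptive adversary.

## 1. Introduction

This note reproves Theorem 1 of [1]. That theorem bounds the number of steps after which mirror descent has expected regret at most $\varepsilon$, when each step reveals one or two values of a random realization of the loss. The values carry arbitrary errors of size at most $\delta$.

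The argument in [1] passes to losses averaged over a ball, whose gradients are found by Stokes' formula [2]–[4]. It controls the noise by concentration of measure. It takes the second moments of the estimators, and one whole row of the theorem, from [2]. The moment inequalities are the subject of a separate paper [5], which goes through fourth moments, spherical coordinates and the digamma function.

The shortest related analysis we know is Shamir's [6]. It treats convex losses with exact two-point feedback, and it uses the smoothing formula, Lévy's concentration inequality and fourth moments. The later works [7], [8] combine the divergence theorem with a Poincaré or concentration inequality. These three papers use symmetric differences, which give a better dependence on the dimension for nonsmooth losses. Here we keep the estimators of [1].

Two observations shorten the proof. First, the weight $\|e\|_q^2$ leaves a random direction $e$ isotropic. The mixed moment estimated in [2], [5] therefore satisfies an exact identity, formula (8), and no fourth moments or tail bounds are needed. Second, pairing $e$ with its mirror image reduces the bias estimate to convexity on a line, formula (11), so no smoothed problem is introduced.

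The other ingredients are known, and we include their proofs. The mirror descent calculation comes from [3], [9], [10], and the auxiliary sequence of Section 2 is adapted from [9]. Reading the mean of the estimator as an approximate subgradient follows [11]. The Gaussian representation of $e$ appears in [2], [5], [6]. The symmetry argument for isotropy is standard in convex geometry, and the analogue of (8) for sign vectors, whose norm is constant, is used in [2], [12].

One point of the statement needs care. In [1] the random direction is treated as independent of the best point in hindsight $x_*$, which can fail against an adaptive adversary. For non-random $x_*$ we prove all the bounds with the step rules of [1]. For random $x_*$ we prove the same bounds, with the step $2/(\gamma_2k)$ in place of $1/(\gamma_2k)$ in the strongly convex case. Example 1 shows that the theorem would be false with the step unchanged. The doubled step also appears in [13], where a random $x_*$ is handled by a covering argument that costs a factor of the dimension.

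## 2. Mirror descent with approximate stochastic subgradients

Let $Q\subset\mathbb R^n$ be closed and convex. At step $k$ the method picks $x^k\in Q$, an adversary who knows the history picks $f_k$, and the method receives a random vector $g^k$. Let $\bar g^k$ be the conditional mean of $g^k$ given the earlier steps, $x^k$ and $f_k$. We wish to bound the expectation of

$$\operatorname{Regret}_N=\frac1N\sum_{k=1}^N\big(f_k(x^k)-f_k(x_*)\big),\qquad x_*\in\arg\min_{x\in Q}\sum_{k=1}^Nf_k(x).\tag{1}$$

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We use the following **conditions**:

1. The functions $f_k$ are convex.
2. In the strongly convex case, they are $\gamma_2$-strongly convex in $l_2$. Otherwise we put $\gamma_2=0$.
3. Almost surely, for all $u\in Q$,
$$\langle\bar g^k,x^k-u\rangle\ge f_k(x^k)-f_k(u)+\frac{\gamma_2}2\|x^k-u\|_2^2-\sigma.$$
4. $E\|g^k\|_*^2\le M^2$.

Let $d$ be a prox-function, 1-strongly convex in $\|\cdot\|$, and let $V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle$. The method starts at $x^1=\arg\min_Qd$ and sets

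$$x^{k+1}=\operatorname{Mirr}_{x^k}(\alpha_kg^k),\qquad \operatorname{Mirr}_x(g)=\arg\min_{y\in Q}\{\langle g,y-x\rangle+V_x(y)\}.\tag{2}$$

For $x^+=\operatorname{Mirr}_x(\alpha g)$, the optimality condition reads
$$\alpha\langle g,x^+-u\rangle\le V_x(u)-V_{x^+}(u)-V_x(x^+).$$
Strong convexity of $d$ gives $\alpha\langle g,x-x^+\rangle\le\frac{\alpha^2}2\|g\|_*^2+V_x(x^+)$. Adding these,

$$\alpha\langle g,x-u\rangle\le V_x(u)-V_{x^+}(u)+\frac{\alpha^2}2\|g\|_*^2.\tag{3}$$

Taking $u=x$ shows that $\|x^+-x\|\le\alpha\|g\|_*$, so all iterates below are square integrable.

There are two step rules.

- *Convex case.* Put $\lambda=0$, $\alpha_k\equiv\alpha=\frac RM\sqrt{2/N}$ and $A(u)=V_{x^1}(u)/\alpha$, where $R^2\ge EV_{x^1}(x_*)$.
- *Strongly convex case.* The norm is Euclidean and $V_x(y)=\frac12\|x-y\|_2^2$. Put $\alpha_k=1/(\lambda k)$ with $\lambda>0$, and $A(u)=0$.

Divide (3) by $\alpha_k$ and sum. In both cases the distances telescope, and for all vectors $g^k$ and all $u\in Q$,

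$$\sum_{k=1}^N\Big(\langle g^k,x^k-u\rangle-\frac\lambda2\|x^k-u\|_2^2\Big)\le A(u)+\sum_{k=1}^N\frac{\alpha_k}2\|g^k\|_*^2.\tag{4}$$

Moreover, $EA(x_*)+\frac12M^2\sum_k\alpha_k\le N\Delta_N$, where in the two cases

$$\Delta_N=MR\sqrt{\frac2N}\qquad\text{and}\qquad\Delta_N=\frac{M^2(1+\ln N)}{2\lambda N}.$$

If $x_*$ is not random, take $\lambda=\gamma_2$ and $u=x_*$, and take expectations in (4). Conditions 3 and 4 give

$$E\operatorname{Regret}_N\le\sigma+\Delta_N.\tag{5}$$

The rest of this section is needed only for random $x_*$. Take $\lambda=\gamma_2/2$. For the analysis, define $y^1=x^1$ and $y^{k+1}=\operatorname{Mirr}_{y^k}(\alpha_kh^k)$, where

$$h^k=\zeta^k+\lambda w^k,\qquad\zeta^k=\bar g^k-g^k,\qquad w^k=y^k-x^k.$$

Add the inequalities (4) for $(x^k,g^k)$ and $(y^k,h^k)$, with $u=x_*$. The $k$-th terms on the left sum to

$$\langle\bar g^k,x^k-x_*\rangle-\lambda\|x^k-x_*\|_2^2+\langle\zeta^k,w^k\rangle+\frac\lambda2\|w^k\|_2^2.$$

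By condition 3, the first two terms together are at least $f_k(x^k)-f_k(x_*)-\sigma$. The third has mean zero, since $w^k$ is determined before $g^k$. Also

$$\frac{\alpha_k}2E\|h^k\|_*^2\le2\alpha_kM^2+\frac\lambda2E\|w^k\|_2^2.$$

For $\lambda=0$ this is just $E\|\zeta^k\|_*^2\le4M^2$. For $\lambda>0$, expand the Euclidean square and use in addition $E\langle\zeta^k,w^k\rangle=0$ and $\alpha_k\lambda\le1$. After taking expectations the terms with $\|w^k\|_2^2$ cancel, and the right side becomes $2EA(x_*)+\frac52M^2\sum_k\alpha_k$. Hence, for any adaptive adversary,

$$E\operatorname{Regret}_N\le\sigma+5\Delta_N.\tag{6}$$

## 3. Nonlinear bandits with one and two queries per step

From now on $\|\cdot\|=\|\cdot\|_p$, where $1\le p\le2$ and $1/p+1/q=1$. The losses $f_k(x)$ and their realizations $f_k(x,\xi)$ are defined on the $\mu_0$-neighbourhood $Q_{\mu_0}$ of $Q$, and conditions 1 and 2 hold there. The oracle returns values $\tilde f_k(x,\xi)$.

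The next **conditions** are numbered as in [1] and refer to all $k$ and all $x,y\in Q_{\mu_0}$:

5. $|\tilde f_k(x,\xi)-f_k(x,\xi)|\le\delta$, $\ E_\xi f_k(x,\xi)=f_k(x)$ and $E_\xi\tilde f_k(x,\xi)^2\le B^2$.
6. $|f_k(x,\xi)-f_k(y,\xi)|\le M_r(\xi)\|x-y\|_r$, with $M_r^2=EM_r(\xi)^2<\infty$. Here $r=2$ unless stated otherwise.
7. $\|\nabla_xf_k(x,\xi)-\nabla_xf_k(y,\xi)\|_2\le L_2(\xi)\|x-y\|_2$, with $L_2^2=EL_2(\xi)^2<\infty$.

We always assume condition 5 and at least one of conditions 6 and 7. The constant of a condition that is not assumed is set to $\infty$.

After $f_k$ is chosen, $\xi^k$ and a uniform point $e^k$ of the Euclidean unit sphere are drawn, independently of each other and of the past. For $0<\mu\le\mu_0$, the method (2) with $m$ queries uses

$$g^k=\frac n\mu\,\varphi_ke^k,\qquad\varphi_k=\begin{cases}\tilde f_k(x^k+\mu e^k,\xi^k),&m=1,\\ \tilde f_k(x^k+\mu e^k,\xi^k)-\tilde f_k(x^k,\xi^k),&m=2.\end{cases}\tag{7}$$

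We must find $M$ and $\sigma$. To do so, condition on the past and on $f_k$, and drop the index $k$.

**The second moment.** Changing the sign of one coordinate shows that $E[e_ie_j\|e\|_q^2]=0$ for $i\ne j$. Permuting coordinates shows that the $n$ numbers $E[e_i^2\|e\|_q^2]$ are equal, and their sum is $E\|e\|_q^2$. Therefore

$$E\big[\langle a,e\rangle^2\|e\|_q^2\big]=\frac{\|a\|_2^2}n\,E\|e\|_q^2\qquad\text{for all }a\in\mathbb R^n.\tag{8}$$

For $q=2$ this says $E\langle a,e\rangle^2=\|a\|_2^2/n$.

Write a standard Gaussian vector as $G=\|G\|_2\,e$, with independent factors. Jensen's inequality gives

$$nE\|e\|_q^2=E\|G\|_q^2\le n^{2/q}E\max_iG_i^2\le4n^{2/q}\ln\sum_iE\exp(G_i^2/4)=4n^{2/q}\ln(\sqrt2\,n).$$

Since also $\|e\|_q\le1$,

$$nE\|e\|_q^2\le\rho:=\min\{n,\ 4n^{2/q}\ln(2n)\}.\tag{9}$$

For $m=1$ we have $E[\varphi^2\mid e]\le B^2$. For $m=2$, conditions 6 and 7 give respectively

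$$\frac{|\varphi|}\mu\le M_2(\xi)+\frac{2\delta}\mu,\qquad\frac{|\varphi|}\mu\le|\langle\nabla_xf(x,\xi),e\rangle|+\frac{L_2(\xi)\mu}2+\frac{2\delta}\mu,$$

and condition 6 gives $\|\nabla_xf(x,\xi)\|_2\le M_2(\xi)$. By Minkowski's inequality, (8) and (9),

$$\sqrt{E\|g\|_q^2}\le\begin{cases}\sqrt{n\rho}\,B/\mu,&m=1,\\ \sqrt{n\rho}\,(M_2+2\delta/\mu),&m=2,\ \text{condition 6},\\ \sqrt\rho\,M_2+\sqrt{n\rho}\,(L_2\mu/2+2\delta/\mu),&m=2,\ \text{conditions 6, 7}.\end{cases}\tag{10}$$

**The bias.** Fix $u\in Q$ with $u\ne x$, the case $u=x$ being trivial. Put

$$v=\frac{x-u}{\|x-u\|_2},\qquad t=\langle e,v\rangle,\qquad e'=e-2tv.$$

The mirror image $e'$ has the same law as $e$, and $\langle e',v\rangle=-t$. Given $e$, let $z$ be uniform on the chord from $\mu e'$ to $\mu e=\mu e'+2\mu tv$. The increment of $f$ along a segment is the integral of its directional derivative $f'(\cdot\,;v)$, so

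$$\frac n\mu E\big[t\,f(x+\mu e)\big]=\frac n{2\mu}E\big[t\,\big(f(x+\mu e)-f(x+\mu e')\big)\big]=E\big[nt^2f'(x+z;v)\big].\tag{11}$$

Since $E[nt^2]=1$, the functional $\hat E[\,\cdot\,]=E[nt^2\,\cdot\,]$ is an expectation.¹ We have $\|z\|_2\le\mu$, and the symmetry $(e,z)\mapsto(-e,-z)$ gives $\hat Ez=0$. Hence

$$\hat Ef(x+z)\ge f(x),\qquad\hat Ef(u+z)\le f(u)+\omega,\qquad\omega:=\min\{M_2\mu,\ L_2\mu^2/2\}.$$

The first inequality is Jensen's. The second follows from condition 6, or from condition 7 because the linear Taylor term has mean zero.

Convexity on the segment from $u+z$ to $x+z$ gives

$$\|x-u\|_2\,f'(x+z;v)\ge f(x+z)-f(u+z)+\frac{\gamma_2}2\|x-u\|_2^2.$$

Applying $\hat E$ and using (11), we obtain

$$\frac n\mu E\big[f(x+\mu e)\langle e,x-u\rangle\big]\ge f(x)-f(u)+\frac{\gamma_2}2\|x-u\|_2^2-\omega.$$

Without noise, the left side is $\langle\bar g,x-u\rangle$ for both values of $m$, because $E[f(x,\xi)e]=0$. The noise changes $\varphi$ by at most $m\delta$, so it changes $\langle\bar g,x-u\rangle$ by at most

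$$\frac{m\delta n}\mu E|\langle e,x-u\rangle|\le\frac{m\delta\sqrt n}\mu\|x-u\|_2.$$

Thus condition 3 holds with

$$\sigma=\omega+\frac{m\delta D\sqrt n}\mu,\tag{12}$$

where $D$ is the Euclidean diameter of $Q$. If $\delta=0$, we read $\delta D$ as $0$, and $Q$ may be unbounded.

> ¹ Under $\hat E$ the point $z$ is in fact uniform in the ball of radius $\mu$, so (11) is a directional form of the classical formula of [3], [4]. The proof does not need to identify this law.

**The parameters.** We require

$$\mu\le\max\Big\{\frac\varepsilon{2M_2},\ \sqrt{\frac\varepsilon{L_2}}\Big\},\qquad\delta D\le\frac{3\varepsilon\mu}{8m\sqrt n},\tag{13}$$

so that $\sigma\le7\varepsilon/8$. For $m=1$ we take the largest such $\mu$, assuming as in [1] that it does not exceed $\mu_0$. By (10), condition 4 holds with

$$M^2=\begin{cases}n\rho B^2/\mu^2,&m=1,\\[2pt] 4n\rho M_2^2,&m=2,\ \text{condition 6},\ \ \delta\le M_2\mu/2,\\[2pt] 9\rho M_2^2,&m=2,\ \text{conditions 6, 7},\ \ \mu\le\dfrac{2M_2}{L_2\sqrt n},\ \ \delta\le\dfrac{M_2\mu}{2\sqrt n}.\end{cases}\tag{14}$$

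Below, $\tilde O$ hides factors logarithmic in $n$ and $N$.

**Theorem 1.** *Let $1\le p\le2$ and $R^2\ge EV_{x^1}(x_*)$; for non-random $x_*$ one may take $R^2=V_{x^1}(x_*)$. Run the method (2), (7) with $\mu$, $\delta$ and $M$ as in (13), (14). In the convex case use $\alpha_k=\frac RM\sqrt{2/N}$. In the strongly convex case use the Euclidean prox-function and $\alpha_k=2/(\gamma_2k)$; if $x_*$ is not random, $\alpha_k=1/(\gamma_2k)$ is also allowed. Then*

$$E\operatorname{Regret}_N\le\varepsilon\qquad\text{for all }N\ge N(\varepsilon),$$

*with $N(\varepsilon)$ as in Tables 1 and 2.*

*Table 1*

| $m=1$ | convex | $\gamma_2$-strongly convex, $p=2$ |
|---|---|---|
| Conditions 5, 6 | $\tilde O\left(\dfrac{B^2M_2^2R^2n^{1+2/q}}{\varepsilon^4}\right)$ | $\tilde O\left(\dfrac{B^2M_2^2n^2}{\gamma_2\varepsilon^3}\right)$ |
| Conditions 5, 7 | $\tilde O\left(\dfrac{B^2L_2R^2n^{1+2/q}}{\varepsilon^3}\right)$ | $\tilde O\left(\dfrac{B^2L_2n^2}{\gamma_2\varepsilon^2}\right)$ |

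*Table 2*

| $m=2$ | convex | $\gamma_2$-strongly convex, $p=2$ |
|---|---|---|
| Conditions 5, 6 with $r=p$ | $\tilde O\left(\dfrac{M_p^2R^2n^2}{\varepsilon^2}\right)$ | $\tilde O\left(\dfrac{M_2^2n^2}{\gamma_2\varepsilon}\right)$ |
| Conditions 5, 6, 7 | $\tilde O\left(\dfrac{M_2^2R^2n^{2/q}}{\varepsilon^2}\right)$ | $\tilde O\left(\dfrac{M_2^2n}{\gamma_2\varepsilon}\right)$ |

**Proof.** By (5), (6) and $\sigma\le7\varepsilon/8$, it suffices that $\Delta_N\le\varepsilon/40$. In the convex and strongly convex cases this holds, respectively, once

$$N\ge\frac{3200\,M^2R^2}{\varepsilon^2},\qquad\frac N{1+\ln N}\ge\frac{40\,M^2}{\gamma_2\varepsilon}.$$

Since $\|x\|_p\le n^{1/2-1/q}\|x\|_2$, condition 6 with $r=p$ implies condition 6 with $r=2$ and $M_2=n^{1/2-1/q}M_p$. We use this value of $M_2$ in the first row of Table 2. The values of $M^2$ in the four rows are then

$$\frac{4n\rho B^2M_2^2}{\varepsilon^2},\qquad\frac{n\rho B^2L_2}\varepsilon,\qquad4n^{2-2/q}\rho M_p^2,\qquad9\rho M_2^2.$$

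Substituting $\rho=\tilde O(n^{2/q})$, with $\rho=n$ for $p=2$, gives all eight entries. □

Our restrictions on $\mu$ and $\delta$ are no stronger than those in [1]. That paper assumes throughout that $V_{x^1}\le R^2$ on $Q$, which gives $D\le2\sqrt2R<3R$. Its noise level $\delta\le\varepsilon\mu/(8mR\sqrt n)$ therefore satisfies (13), and its formulas (10), (11) imply the restrictions in (14).

With the step $1/(\gamma_2k)$, the proof of (5) bounds the expected regret against each fixed $u\in Q$, even for an adaptive adversary. The following example shows that this does not extend to a random $x_*$.

**Example 1 (the step $1/(\gamma_2k)$ against an adaptive adversary).** Let $n=1$, $m=2$, $\delta=0$, $\mu_0=1$ and $Q=[-3,3]$. Let

$$f_k(x,\xi)=\tfrac12(x-c_k)^2-\xi x,\qquad|c_k|\le1,$$

where $\xi=\pm1$ with equal probabilities. Then $\gamma_2=1$, and conditions 5–7 hold with absolute constants. We have $g^k=x^k-c_k-\xi^k+\mu e^k/2$, so the step $1/k$ gives

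$$x^{k+1}=\frac1k\sum_{j\le k}\big(c_j+\xi^j-\mu e^j/2\big),$$

and the projection is never active.

Let $N=2K$ and $S=\frac1K\sum_{j\le K}\xi^j$. The adversary takes $c_k=0$ for $k\le K$ and $c_k=s$ for $k>K$, where $s=\pm1$ and $sS\le0$. The best point is $x_*=s/2$, with total loss $K/4$.

For $K\le k<2K$, the conditional mean of $x^{k+1}-s$ given $\xi^1,\dots,\xi^K$ is $\frac Kk(S-s)$. By Jensen's inequality, the expected total loss of the method is at least

$$\frac12E(1+|S|)^2\sum_{k=K}^{2K-1}\frac{K^2}{k^2}\ge\frac K4+\frac K2E|S|.$$

Hölder's inequality gives $E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}\ge(3K)^{-1/2}$. Hence $E\operatorname{Regret}_N=\Omega(N^{-1/2})$. For odd $N$, append one step with $c_N=s/2$. Thus this step rule needs $\Omega(\varepsilon^{-2})$ steps, whereas Table 2 asserts $\tilde O(\varepsilon^{-1})$. □

## 4. Conclusion

All the bounds of [1] follow from the mirror descent inequality and two symmetries of the sphere. Signed permutations reduce the second moment of the estimator to the single number $E\|e\|_q^2$. One reflection shows that its mean is an approximate subgradient of the original loss. The latter holds for all comparison points at once, which lets the argument cover adaptive adversaries at the cost of a constant factor.

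## References

1. *Gasnikov A.V., Krymova E.A., Lagunovskaya A.A., Usmanova I.N., Fedorenko F.A.* Stochastic online optimization. One-point and two-point nonlinear multi-armed bandits. Convex and strongly convex cases (in Russian). arXiv:1509.01679.
2. *Gasnikov A.V., Lagunovskaya A.A., Usmanova I.N., Fedorenko F.A.* Gradient-free prox-methods with inexact oracle for nonsmooth convex stochastic optimization problems on a simplex (in Russian) // Avtomatika i Telemekhanika. 2016. No. 10. P. 57–77. arXiv:1412.3890.
3. *Nemirovski A.S., Yudin D.B.* Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
4. *Flaxman A.D., Kalai A.T., McMahan H.B.* Online convex optimization in the bandit setting: gradient descent without a gradient // SODA. 2005. P. 385–394.
5. *Gorbunov E.A., Vorontsova E.A., Gasnikov A.V.* On the upper bound for the expectation of the norm of a vector uniformly distributed on the sphere and the phenomenon of concentration of uniform measure on the sphere (in Russian). arXiv:1804.03722.
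6. *Shamir O.* An optimal algorithm for bandit and zero-order convex optimization with two-point feedback // J. Mach. Learn. Res. 2017. V. 18. P. 1–11. arXiv:1507.08752.
7. *Akhavan A., Chzhen E., Pontil M., Tsybakov A.B.* A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910.
8. *Janz D., El Mhamdi E.M., Akhavan A.* High-probability zeroth-order online convex optimisation beyond Euclidean geometry. arXiv:2509.21484.
9. *Nemirovski A., Juditsky A., Lan G., Shapiro A.* Robust stochastic approximation approach to stochastic programming // SIAM J. Optim. 2009. V. 19. No. 4. P. 1574–1609.
10. *Hazan E., Agarwal A., Kale S.* Logarithmic regret algorithms for online convex optimization // Machine Learning. 2007. V. 69. P. 169–192.
11. *Nesterov Yu., Spokoiny V.* Random gradient-free minimization of convex functions // Found. Comput. Math. 2017. V. 17. P. 527–566.
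12. *Duchi J.C., Jordan M.I., Wainwright M.J., Wibisono A.* Optimal rates for zero-order convex optimization: the power of two function evaluations // IEEE Trans. Inform. Theory. 2015. V. 61. No. 5. P. 2788–2806.
13. *Ye H.* Logarithmic high-probability regret for strongly convex online convex optimization with two-point bandit feedback. arXiv:2603.25029.
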